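# A Counterexample and a Short Corrected RIP Proof for Toeplitz/Circulant Block Sparse Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Luo and Li construct a measurement matrix from randomly shifted copies of one sparse Toeplitz block, and assert that it has the Restricted Isometry Property (RIP) with high probability. We show that the assertion is false as stated: for some admissible parameters the probability is zero. We then prove the asserted bound, for the same matrix and with the same constants, under two additional conditions. The shift range and block width must be large relative to the band length, and there must be enough block rows. The bound also holds without these conditions for a modified matrix with independent blocks of constant column weight. The proofs are short and use no external concentration theorem.

**Keywords:** compressed sensing, Toeplitz matrix, restricted isometry property, counterexample, Gerschgorin

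## 1 Introduction

Compressed sensing recovers a sparse signal from few linear measurements, and the RIP is a standard sufficient condition for recovery. Matrices with independent entries satisfy it but are costly to store. Toeplitz matrices are cheaper, at the price of dependence between their entries.

Several methods handle this dependence. Sebert, Ying and Zou [2] treat Toeplitz block matrices by equitable graph colouring. Haupt, Bajwa, Raz and Nowak [3] apply Gerschgorin's theorem and split each Gram entry into sums of independent terms. Rauhut [4] bounds the Gram entries by decoupling and Khintchine's inequality. For partial circulant matrices, chaining gives a number of rows that is linear in the sparsity up to logarithms [5]. A related sparse block-banded construction appears in [6].

Yue, Luo and Li [1] use the Gerschgorin method for a matrix whose blocks all share one sequence of signs. Their main theorem is [1, Lemma 5]. **That theorem is false, so it cannot be proved at its stated strength.** Section 4 gives a counterexample and locates the error. Section 3 proves two replacements with the original probability bound and constants. Theorem 1 keeps the matrix and adds two conditions on its dimensions. Theorem 2 changes the blocks and needs neither condition.

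The closest earlier argument is that of [3], and we keep its reduction to Gram entries. There are two simplifications. First, the dependence between signs is handled by an exact product formula, with no splitting, colouring or decoupling. Second, every Gram entry of the matrix of [1] is an average of Gram entries of a single block, so signs and shifts can be treated separately.

## 2 Construction of the Toeplitz/Circulant Block Sparse Matrices

A *sign* is a random variable uniform on $\{-1,1\}$. Fix $S\subseteq\{0,\dots,l-1\}$ with $|S|=H\ge1$. Let $a_s$, $s\in S$, be independent signs, and put $a_s=0$ for all other integers $s$. With $n=m+l-1$, the banded Toeplitz block of [1] is

$$\mathbf A=(a_{u-r})_{0\le r<m,\ 0\le u<n}.$$

Our results hold for every $S$. They therefore also hold when $S$ is drawn at random, independently of everything else.

Write $\mathbf A_u$ for column $u$, with $u$ read modulo $n$, and $w_u$ for its number of nonzero entries. For $0\le u<n$,

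$$w_u\le\min(H,u+1),\qquad w_u=H\ \text{ if } l-1\le u\le m-1,\qquad \sum_u w_u=mH. \tag{1}$$

Call $\mathbf A_u$ *short* if $w_u<H$. Short columns occur only among the first $l-1$ and the last $l-1$ columns, which together form a cyclic interval.

The blocks are arranged in a $W\times L$ array. Position $(p,q)$ has the *label* $d(p,q)=q-p$ in the Toeplitz case, and $d(p,q)=(q-p)\bmod L$ in the circulant case, where $W\le L$. In both cases no label is repeated in a block row or block column. Put $M=mW$ and $N=nL$, and assume $NW\ge2$.

**Definition 1 (the matrix of [1]):** Give each label $d$ a shift $c_d$ uniform on $\{1,\dots,L\}$, the shifts being independent of each other and of the signs. Block $(p,q)$ of the $M\times N$ matrix $\mathbf\Phi$ is $\mathbf A/\sqrt{HW}$, shifted cyclically to the right by $c_{d(p,q)}$. Thus column $j$ of block column $q$, called column $(q,j)$, consists of the pieces

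$$\mathbf A_{u_p}/\sqrt{HW},\qquad u_p=(j-c_{d(p,q)})\bmod n,\qquad p=1,\dots,W. \tag{2}$$

**Definition 2 (a modified matrix):** Let $m\ge H$, let $n\ge1$ be arbitrary, and fix $H$ residues modulo $m$. For each label $d$ form an $m\times n$ Toeplitz block $(b^{(d)}_{u-r})$. Here $b^{(d)}_s$ is a sign if $s$ has one of the chosen residues and is zero otherwise, and all these signs are independent. The matrix $\mathbf\Psi$ is the array of these blocks divided by $\sqrt{HW}$.

Every column of $\mathbf\Psi$ has exactly $HW$ nonzero entries. The modification costs additional stored signs.

## 3 RIP Conditions of the Matrices

### 3.1 Proof Method

**Definition 3:** A matrix $\mathbf X$ satisfies RIP$(K,\delta)$ if $\big|\|\mathbf{Xx}\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for every $\mathbf x$ with at most $K$ nonzero entries.

The first lemma is the usual Gerschgorin estimate.

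**Lemma 1:** Let $\mathbf G=\mathbf X^T\mathbf X$. If $|G_{ii}-1|\le\delta/2$ for all $i$, and $|G_{ii'}|\le\delta/(2K)$ for all $i\ne i'$, then $\mathbf X$ satisfies RIP$(K,\delta)$.

*Proof.* If $\mathbf x$ has at most $K$ nonzero entries, then

$$|\mathbf x^T(\mathbf G-\mathbf I)\mathbf x|\le\frac\delta2\|\mathbf x\|_2^2+\frac{\delta}{2K}\|\mathbf x\|_1^2\le\delta\|\mathbf x\|_2^2.\qquad\square$$

The second lemma controls the signs. Its proof is the classical high-temperature expansion of the Ising model [7]. When there are no cycles, it expresses the known independence of the terms of an aperiodic autocorrelation [8].

**Lemma 2:** Suppose that each nonzero entry of $\mathbf B$ is a member of a family of independent signs, and that no member occurs twice in a row or in a column. If each column has at most $D$ nonzero entries, then for distinct columns and $t>0$,

$$\Pr\big(|\langle\mathbf B_u,\mathbf B_v\rangle|\ge tD\big)\le2e^{-t^2D/4}.$$

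*Proof.* The inner product $f$ is a sum of $D'\le D$ products of two different members. Regard each product as an edge joining its two factors. This multigraph has no loops and has degrees at most two. It is therefore a disjoint union of paths and of at most $D/2$ cycles, each of length at least two.

For each product $z=\pm1$ write $e^{\lambda z}=\cosh\lambda\,(1+z\tanh\lambda)$, and multiply out. The product over a set of edges has mean one if the set is a union of cycles, and mean zero otherwise. Hence, for real $\lambda$,

$$\mathrm E\,e^{\lambda f}=(\cosh\lambda)^{D'}\prod_{\text{cycles }C}\big(1+(\tanh\lambda)^{|C|}\big)\le e^{\lambda^2D/2}(1+\lambda^2)^{D/2}\le e^{\lambda^2D}.$$

Apply Markov's inequality with $\lambda=\pm t/2$. $\square$

The third lemma is a standard union bound, which will control the shifts.

**Lemma 3:** Let $0<\tau\le1$. Suppose that, for every $k$, any $k$ out of $W$ given events occur together with probability at most $(\tau/e^2)^k$. Then the probability that at least $\tau W$ of them occur is at most $e^{-\tau W}$.

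*Proof.* With $k=\lceil\tau W\rceil$, the probability is at most $\binom Wk(\tau/e^2)^k\le(eW/k)^k(\tau/e^2)^k\le e^{-k}$. $\square$

### 3.2 Proof of the RIP Conditions

The hypotheses of [1, Lemma 5] are

$$0<\delta<1,\quad 0<C_1<\frac{\delta^2}{128},\quad 0<C_2\le\frac{\sqrt{\delta^2-128C_1}}{16},\quad 1\le K\le C_2\sqrt{\frac H{\ln(NW)}}, \tag{3}$$

and its conclusion is

$$\Pr\big(\text{RIP}(K,\delta)\text{ fails}\big)<\exp(-C_1H/K^2). \tag{4}$$

Under (3) we have $2\ln N\le(\delta^2/128-C_1)H/K^2$. So (4) follows once the failure probability is at most

$$N^2\eta,\qquad\text{where }\ \eta=\exp\Big(-\frac{\delta^2H}{64K^2}\Big). \tag{5}$$

**Theorem 1:** Assume (3), and assume also that

$$\min(L,n)\ge\frac{60\,l}{\delta},\qquad W\ge\frac{\delta H}{16K}. \tag{6}$$

Then $\mathbf\Phi$ satisfies (4), in both the Toeplitz and the circulant case.

*Proof.* Put $t=\delta/(4K)$ and $\rho=\delta/(30l)$. By (6), $e^{-tW}\le\eta$, and a shift has any prescribed residue modulo $n$ with probability at most $1/n+1/L\le\rho$.

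If columns $i$ and $i'$ have the indices $u_p$ and $v_p$ in (2), their Gram entry is

$$G_{ii'}=\frac1W\sum_{p=1}^W\frac{\langle\mathbf A_{u_p},\mathbf A_{v_p}\rangle}{H}. \tag{7}$$

We exclude three situations.

**Situation 1: $|\langle\mathbf A_u,\mathbf A_v\rangle|\ge tH$ for some $u\ne v$.** By Lemma 2 this has probability at most $n^2\eta$.

**Situation 2: some column of $\mathbf\Phi$ has at least $\delta W/2$ short pieces.** The pieces of a column use different shifts. They are therefore short independently, each with probability at most $2l\rho=\delta/15\le(\delta/2)/e^2$. By Lemma 3 this situation has probability at most $Ne^{-\delta W/2}\le N\eta$.

**Situation 3: two distinct columns have $u_p=v_p$ for at least $tW$ values of $p$.** Fix the columns $(q,j)$ and $(q',j')$. We may assume $q\ne q'$, since otherwise $u_p\ne v_p$ for all $p$. The equality $u_p=v_p$ says that

$$c_{d(p,q)}-c_{d(p,q')}\equiv j-j'\pmod n.$$

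Take any $k$ of these equations and mark the larger of the two labels in each. A label occurs in at most two equations, so at least $k/2$ labels are marked. Reveal the shifts in increasing order of label. Each marked shift must have a residue determined by the earlier shifts. The $k$ equations thus hold with probability at most $\rho^{k/2}$.

Since $\ln(NW)\ge1$ by (6), condition (3) gives $K\le\delta\sqrt H/16$, that is, $t\ge4/\sqrt H$. Hence $\sqrt\rho\le1/\sqrt{30H}\le t/e^2$. By Lemma 3 this situation has probability at most $\binom N2e^{-tW}\le\binom N2\eta$.

As $N=nL$ and $L\ge60$, the three probabilities add up to at most $N^2\eta$. Suppose that none of the situations occurs. Every summand in (7) has modulus at most one, so

$$1-\delta/2\le G_{ii}\le1,\qquad |G_{ii'}|\le t+t=\frac\delta{2K}\quad(i\ne i').$$

Lemma 1 and (5) complete the proof. $\square$

For square arrays $W=L$, as displayed in [1], the first condition in (6) implies the second. The hypotheses also allow strong compression. For fixed $\delta,C_1,C_2,K$ and large $H$, they are met by $W=H$, $l=H^2$ and $m=L=H^3$, which give $M/N\le H^{-2}$.

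**Theorem 2:** For every $K\ge1$ and $0<\delta<1$, the modified matrix $\mathbf\Psi$ fails RIP$(K,\delta)$ with probability at most $N^2\exp\big(-\delta^2HW/(16K^2)\big)$. In particular, (3) alone implies (4) for $\mathbf\Psi$.

*Proof.* All columns have norm one. No sign is repeated in a row or column of $\sqrt{HW}\,\mathbf\Psi$. Apply Lemma 2 with $D=HW$ and $t=\delta/(2K)$ to each pair of columns, and then apply Lemma 1. The resulting bound is at most (5). $\square$

## 4 Performance Limits of the Original Matrix

### 4.1 Necessary Conditions

Short pieces and coinciding pieces are both real obstructions. The test vector in part (b) below is of the kind used in sparsity lower bounds for RIP matrices, such as [9].

**Theorem 3:** Let $K\ge1$ and $0<\delta<1$.

(a) If some outcome of $\mathbf\Phi$ satisfies RIP$(K,\delta)$, then

$$L\ge(1-\delta)H\qquad\text{and}\qquad\min(L,n)\ge(1/\delta-2)(l-1).$$

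(b) If $l\le m$ and $2\le K\le L$, then $\mathbf\Phi$ fails RIP$(K,\delta)$ with probability at least $L^{-(2W/K+K)}$.

*Proof.* (a) The RIP gives $G_{ii}\ge1-\delta$ for all $i$. The first inequality is immediate if $L\ge n$, since $n\ge H$. If $L<n$, column $(1,L)$ has $0\le u_p\le L-1$ for all $p$. By (1) its squared norm is at most $L/H$, so $L/H\ge1-\delta$.

For the second inequality, sum $1-G_{ii}$ over one block column. By (1) the sum is $n-m=l-1$. Each term is at most $\delta$. The term with index $j$ vanishes unless $\mathbf A_{j-c}$ is short for some $1\le c\le L$, which leaves at most $\min(n,L+2(l-1))$ terms. Hence $l-1\le\delta\big(\min(L,n)+2(l-1)\big)$.

(b) Put $k=\lceil2W/K\rceil\le W$. The upper left $k\times K$ blocks carry at most $k+K-1$ labels. With probability at least $L^{-(k+K-2)}\ge L^{-(2W/K+K)}$, their shifts have a common value $c$. In that event take $j\equiv c+l-1\pmod n$, and let $\mathbf x$ be the indicator vector of the columns $(1,j),\dots,(K,j)$. Each of the first $k$ pieces of $\mathbf{\Phi x}$ equals $K\mathbf A_{l-1}/\sqrt{HW}$, and $w_{l-1}=H$. Therefore $\|\mathbf{\Phi x}\|_2^2\ge kK^2/W\ge2\|\mathbf x\|_2^2$. $\square$

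By (a), the first condition in (6) is necessary up to an absolute constant when $\delta\le1/4$ and $l\ge2$. In the setting of (b), if also $C_1H\ge2K^3\ln L$, then (4) forces $W>C_1H/(4K\ln L)$. In that range, for fixed $\delta$ and $C_1$, the second condition in (6) is necessary up to a factor of order $\ln L$.

### 4.2 Counterexample to the Original Statement

**Corollary 1:** There are no constants $\delta\in(0,1)$ and $C_1,C_2>0$, independent of the dimensions, for which $K\le C_2\sqrt{H/\ln(NW)}$ implies (4) for $\mathbf\Phi$.

*Proof.* Take $W=L=K=2$ and $m=l=H^2$, with any $S$. Then $NW<8H^2$, so the condition on $K$ holds for large $H$. Once $H>2/(1-\delta)$, Theorem 3(a) shows that the RIP fails with probability one. $\square$

The example respects the side conditions in [1]: the generating vector is sparse, $n\le2m$ and $N\le2M$. It also survives natural changes in the reading of the construction.

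- Giving the blocks independent signs does not help, because Theorem 3(a) uses only the positions of the nonzero entries.
- Rescaling the columns or changing the common distribution of the shifts does not help. The example has at most three shifts, and by convexity they agree modulo $n$ with probability at least $n^{-2}$. Two columns are then proportional, so RIP$(2,\delta)$ fails for every $\delta<1$. For large $H$ we have $n^{-2}>\exp(-C_1H/4)$.

The argument in [1] breaks down where a tail bound valid for $t\ge0$ is used with negative $t$. In the notation of that paper, with $l'$ the column weight of a block, its equation (17) takes $t=(\delta_d-1+l'/H)/W$. This is negative when $l'<(1-\delta_d)H$. Its equation (23) takes $t=(\delta_0/K-l'/H)/W$, which is negative when $l'>\delta_0H/K$. These two steps correspond to Situations 2 and 3 above.

## 5 Conclusion

The RIP theorem of [1] fails because the banded block has short columns and because shifted copies of one block share columns. Under the additional conditions (6), both effects are small, and the claimed bound follows with its original constants from three elementary lemmas. For the modified matrix of Definition 2, the first two lemmas suffice and (6) is not needed. We have not determined the exact number of block rows that the original matrix requires.
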